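# Necessary and Sufficient Error Conditions for Inexact Infinite Products of Non-Expansive Mappings in Length Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider an infinite product of non-expansive self-mappings of a length space and a non-summable sequence of error bounds. We estimate from both sides the largest asymptotic distance between an inexact orbit and a given exact one. The estimates involve exact orbits only, and their constants are best possible. When the exact orbits, started at any time, are asymptotic to each other, we obtain a necessary and sufficient condition on a null sequence $\{\Delta_t\}$ for all errors of order $O(\Delta_t)$ to preserve this property. For a single non-expansive mapping with convergent orbits in a complete length space with more than one point, the error bounds which guarantee convergence are either exactly the summable ones or exactly the null ones. We also give criteria for weak convergence on convex sets and for unbiased sub-Gaussian errors in separable Hilbert spaces.

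**Keywords:** inexact iteration; infinite product; length space; non-expansive mapping; non-summable errors; perturbation resilience

**MSC:** 47H09; 47J25; 54E35; 60F15

## 1. Introduction

Butnariu, Reich and Zaslavski proved that summable errors do not destroy the convergence of the iterates of a non-expansive mapping [1] or of an infinite product of such mappings [2]. Zaslavski [3] showed, for mappings defined on a closed subset and orbits staying uniformly inside it, that summable errors also preserve the property that any two orbits approach each other, strongly or weakly. Results of this kind underlie perturbation resilience and superiorization [4,5]. Summability is a demanding requirement, however, and the user of a particular algorithm would like to know whether that algorithm needs it.

Two kinds of partial answers are known. First, errors which merely tend to zero, or are merely small, can be allowed for strict contractions [6] and under uniform convergence assumptions on the exact orbits [7,8]. Other sufficient conditions, for particular methods with non-summable or random errors, appear in [9–11]. Second, specially constructed mappings show that summability cannot be removed from the general theorems [12]. Neither kind of result determines the errors tolerated by a given product. For linear equations, such questions are treated by theorems going back to Perron [13]. We know of no counterpart for general non-expansive mappings.

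This paper answers the question for self-mappings of length spaces, which include all convex subsets of normed spaces. The main result, Theorem 2, compares the worst effect of errors spread over an interval of time with the effect of one error of the same total size, committed at the beginning of the interval. This comparison and its proof lead to the following results.

- A product whose exact orbits, started at any time, are asymptotic to each other tolerates some non-summable error sequence if and only if this property is uniform on bounded sets for each starting time. In that case the tolerated null sequences are described by an explicit block condition (Theorem 3).
- For one mapping with convergent orbits in a non-trivial complete length space, there is nothing between summable errors and null errors. For a mapping with a fixed point, the Hölder exponent of stability under small persistent errors determines the uniform polynomial rate of exact convergence, and conversely (Theorem 4).
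- On convex subsets of normed spaces, there are a criterion and an alternative of the same kind for the weak topology (Theorem 5).
- In a separable Hilbert space, let the exact orbits be asymptotic to each other and let $\Delta_t\to0$. Unbiased sub-Gaussian errors of order $\Delta_t$ are tolerated in probability exactly when arbitrary errors of order $\Delta_t^2$ are tolerated. Almost sure convergence has an exact criterion as well (Theorem 6).

Section 11 applies these results to string-averaging projection methods and to the proximal point method.

## 2. Preliminaries

Throughout, $(X,\rho)$ is a length space: the distance between two points is the infimum of the lengths of the paths joining them. Cutting a path into proportional pieces gives the only consequence of this assumption that we need.

**(L)** If $a_1,\dots,a_k>0$ and $\rho(u,v)<a_1+\dots+a_k$, then there are points $u=z_0,z_1,\dots,z_k=v$ with $\rho(z_{i-1},z_i)<a_i$ for all $i$.

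Let $T=\{T_t\}_{t=1}^\infty$ be a sequence of non-expansive self-mappings of $X$. Put $T_{m,n}=T_n\circ\dots\circ T_{m+1}$ for $0\le m<n$, and let $T_{m,m}$ be the identity.

An *error sequence* is a sequence $\Delta=\{\Delta_t\}_{t=1}^\infty\subset(0,\infty)$. It is *null* if $\Delta_t\to0$. We write $S_{m,n}=\sum_{t=m}^n\Delta_t$, an empty sum being zero, and $a_+=\max\{a,0\}$. A *$\Delta$-orbit* is a sequence $\{x_t\}_{t=0}^\infty\subset X$ such that

$$\rho(x_t,T_tx_{t-1})\le\Delta_t,\quad t\ge1. \tag{1}$$

By induction, every $\Delta$-orbit satisfies

$$\rho(x_n,T_{m,n}x_m)\le S_{m+1,n},\quad 0\le m\le n. \tag{2}$$

In this notation the result of [1] reads as follows.

**Theorem 1** ([1])**.** *Let $A$ be a non-expansive self-mapping of a complete metric space such that $\{A^nx\}$ converges for every $x$, and let $T_t=A$ for all $t$. If $\Delta$ is summable, then every $\Delta$-orbit converges to a fixed point of $A$.*

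Fix a non-empty bounded set $F_0\subset X$ and put

$$F_t=T_{0,t}(F_0),\qquad d_t(x)=\inf\{\rho(x,z):z\in F_t\}.$$

Then $d_t(T_tx)\le d_{t-1}(x)$ and $\operatorname{diam}F_t\le\operatorname{diam}F_0$. Two cases are of main interest. In the first, $F_t=\{p_t\}$ is an exact orbit; this is the case relevant to [3]. In the second, $F_t=F_0$ is a set of common fixed points.

The behavior of the exact orbits is recorded by the numbers

$$\omega_{m,n}(r)=\sup\{d_n(T_{m,n}y):d_m(y)<r\},\quad r>0.$$

They do not exceed $r$, are non-decreasing in $r$, and satisfy

$$\omega_{m,n}(r)\le\omega_{m',n'}(r)\quad\text{whenever } m\le m'\le n'\le n. \tag{3}$$

## 3. A Two-Sided Estimate in a Length Space

For an error sequence $\Delta$, define two elements of $[0,\infty]$:

$$\eta(\Delta)=\sup\Big\{\limsup_{t\to\infty}d_t(x_t):\{x_t\}\text{ is a }\Delta\text{-orbit}\Big\},$$

$$\beta(\Delta)=\limsup_{m\to\infty}\ \sup_{n\ge m}\ \omega_{m,n}(S_{m,n}).$$

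The first is the worst asymptotic effect of the errors. In the second, the whole allowance $S_{m,n}$ is spent at time $m$ and the computation is exact afterwards.

**Theorem 2.** *For every non-summable error sequence $\Delta$ and every $\lambda>1$,*

$$\beta(\Delta)\le\eta(\Delta)\le\frac{\lambda}{\lambda-1}\,\beta(\lambda\Delta). \tag{4}$$

*Neither of the constants $1$ and $\lambda/(\lambda-1)$ can be improved, even for $X=[0,1]$ and $F_t=\{0\}$.*

In particular, $\beta(\Delta)\le\eta(\Delta)\le2\beta(2\Delta)$. The theorem requires no completeness, compactness or convergence assumption, and the errors need not tend to zero.

## 4. Proof of Theorem 2

The first lemma shows that one large error can be imitated by many small ones. It is a non-linear version of a device used in theorems of Perron type, where a linear equation is forced by a multiple of one of its own solutions.

**Lemma 1.** *Let $1\le m\le n$ and let $x_{m-1},y\in X$ satisfy $\rho(T_mx_{m-1},y)<S_{m,n}$. Then there are $x_m,\dots,x_n$ which satisfy (1) for $m\le t\le n$, with $x_n=T_{m,n}y$.*

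**Proof.** By (L), there are $z_{m-1}=T_mx_{m-1},z_m,\dots,z_n=y$ with $\rho(z_{t-1},z_t)<\Delta_t$. Put $x_t=T_{m,t}z_t$ for $m\le t\le n$. For these $t$ we have $T_tx_{t-1}=T_{m,t}z_{t-1}$, and (1) follows because $T_{m,t}$ is non-expansive. ∎

For arbitrary functions $\phi_n:X\to[0,\infty)$, put

$$\beta_\phi(\Delta)=\limsup_{m\to\infty}\ \sup\{\phi_n(T_{m,n}y):n\ge m,\ d_m(y)<S_{m,n}\}.$$

The choice $\phi_n=d_n$ gives $\beta(\Delta)$, so the next lemma contains the lower bound in (4).

**Lemma 2.** *If $\Delta$ is not summable, then there is a $\Delta$-orbit such that $x_t\in F_t$ for infinitely many $t$ and $\limsup_t\phi_t(x_t)\ge\beta_\phi(\Delta)$.*

**Proof.** Suppose that $x_0,\dots,x_k$ have been constructed, and let $b<\beta_\phi(\Delta)$ be a real number. Choose $m\ge k+2$, $n\ge m$ and $y\in X$ such that

$$S_{k+1,m-1}>d_k(x_k)+\operatorname{diam}F_0,\qquad d_m(y)<S_{m,n},\qquad \phi_n(T_{m,n}y)>b.$$

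There is an exact orbit $\{p_t\}$ with $p_0\in F_0$ and $\rho(p_m,y)<S_{m,n}$. Since

$$\rho(T_{k+1}x_k,p_{k+1})\le\rho(x_k,p_k)<S_{k+1,m-1},$$

Lemma 1 continues our sequence to $x_{m-1}=p_{m-1}\in F_{m-1}$. A second application continues it to $x_n=T_{m,n}y$. Start from any $x_0$ and repeat this step with numbers $b$ increasing to $\beta_\phi(\Delta)$. ∎

**Lemma 3.** *For all $x\in X$, $r>0$ and $m\le n$,*

$$d_n(T_{m,n}x)\le(d_m(x)-r)_++\omega_{m,n}(r).$$

**Proof.** Let $a>(d_m(x)-r)_+$. There is $p\in F_m$ with $\rho(p,x)<r+a$. By (L), there is $y$ with $\rho(p,y)<r$ and $\rho(y,x)<a$. Hence $d_n(T_{m,n}x)\le a+\omega_{m,n}(r)$. ∎

We turn to the upper bound, and may assume that $\beta(\lambda\Delta)<\infty$. Let

$$b>\beta(\lambda\Delta),\qquad s>\frac b{\lambda-1},\qquad \kappa=\lambda-1-\frac bs>0.$$

Choose $m_0\ge1$ such that $\omega_{m,n}(\lambda S_{m,n})\le b$ for all $n\ge m\ge m_0$. Let $\{x_t\}$ be a $\Delta$-orbit and put $D_t=d_t(x_t)$. Note that $D_t\le D_{t-1}+\Delta_t$.

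Suppose that $S_{m_0,n}\ge s$, and let $m\in[m_0,n]$ be the largest integer with $S_{m,n}\ge s$. Then $S_{m+1,n}<s$. By (2) and Lemma 3,

$$D_n\le(D_m-\lambda S_{m,n})_++b+S_{m+1,n}.$$

If $D_m\le\lambda S_{m,n}$, this gives $D_n\le b+s$. Otherwise it gives

$$D_n\le D_{m-1}-(\lambda-1)S_{m,n}+b\le D_{m-1}-\kappa S_{m,n}.$$

In both cases,

$$D_n\le\max\{b+s,\ D_{m-1}-\kappa S_{m,n}\}. \tag{5}$$

Put $M=D_{m_0-1}+(1+\kappa)s$. We claim that

$$D_n\le\max\{b+s,\ M-\kappa S_{m_0,n}\},\quad n\ge m_0-1.$$

If $S_{m_0,n}<s$, this follows from $D_n\le D_{m_0-1}+s$. For the remaining $n$ it follows from (5) by induction. Since $S_{m_0,n}\to\infty$, we obtain $\limsup_nD_n\le b+s$. Letting $s\downarrow b/(\lambda-1)$ and then $b\downarrow\beta(\lambda\Delta)$ proves (4).

For sharpness, let $X=[0,1]$ and $F_0=\{0\}$, and let $\Delta$ be null and non-summable. If every $T_t$ is the identity, then $\beta(\Delta)=\eta(\Delta)=1$. Next, put $b=1-1/\lambda$ and

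$$T_tx=\min\{x,\max\{b,x-\Delta_t\}\}.$$

The constant sequence $1$ is a $\Delta$-orbit, so $\eta(\Delta)=1$. If $y<\lambda S_{m,n}$, then

$$T_{m,n}y\le\max\{b,\ y-S_{m,n}+\Delta_m\}\le b+\Delta_m.$$

Thus $\beta(\lambda\Delta)\le b$, and the upper bound in (4) is attained. This completes the proof. ∎

The last example with $\lambda=1$ has $\beta(\Delta)=0$ and $\eta(\Delta)=1$. Hence the dilation of $\Delta$ in (4) cannot be omitted.

## 5. A Convergence Criterion and an Alternative

We say that $T$ *tolerates* $\Delta$ if $\eta(\lambda\Delta)=0$ for every $\lambda>0$. In other words, $d_t(x_t)\to0$ whenever the errors are $O(\Delta_t)$. This corresponds to bounded perturbation resilience [5], where a perturbation is $\Delta_t$ times a term of an arbitrary bounded sequence of vectors.

We use the following hypothesis on the exact orbits.

**(P)** $\lim_{n\to\infty}d_n(T_{m,n}x)=0$ for all $m\ge0$ and $x\in X$.

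For $F_t=\{p_t\}$, this is the hypothesis of [3] for the family of all shifts of $T$. The equality $\eta(\Delta)=0$ is then its conclusion, namely that any two $\Delta$-orbits are asymptotic to each other.

We call $T$ *uniform* if $\lim_n\omega_{m,n}(R)=0$ for all $m$ and $R$. This means that the convergence in (P) is uniform on bounded sets for each fixed $m$. For a uniform product and a pair $R>\epsilon>0$, define

$$n_0=1,\qquad n_{k+1}=\min\{n>n_k:\omega_{n_k,n}(R)\le\epsilon\},\qquad I_k=\{n_k,\dots,n_{k+1}-1\}.$$

We call the sets $I_k$ the *$(R,\epsilon)$-blocks*. Each lasts as long as the exact product needs to reduce a deviation $R$ to $\epsilon$.

**Theorem 3.**

*(i) If $T$ is not uniform, then there is $\epsilon>0$ such that $\eta(\Delta)\ge\beta(\Delta)\ge\epsilon$ for every non-summable $\Delta$. If (P) also holds, then $T$ tolerates exactly the summable sequences.*

*(ii) If $T$ is uniform, then it tolerates a null sequence $\Delta$ if and only if, for every pair $R>\epsilon>0$,*

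$$\lim_{k\to\infty}\sum_{t\in I_k}\Delta_t=0. \tag{6}$$

*Some non-summable null sequence satisfies this condition.*

*(iii) If, for one $q\in(1,\infty)$, the product $T$ tolerates every error sequence in $\ell^q$, then it tolerates every null error sequence.*

For a single mapping we write $\omega_n=\omega_{0,n}$. We also write $\eta(\delta)$ and $\beta(\delta)$ when $\Delta_t=\delta$ for all $t$.

**Theorem 4.** *Let $A:X\to X$ be non-expansive with a fixed point $p$. Let $T_t=A$ and $F_t=\{p\}$ for all $t$.*

*(i) Assume that $X$ is complete and has more than one point, and that $\{A^nx\}$ converges for every $x$. If $A^nx\to p$ uniformly on bounded sets, then all $\Delta$-orbits converge if and only if $\Delta$ is null. Otherwise, all $\Delta$-orbits converge if and only if $\Delta$ is summable.*

*(ii) For every $a>0$, we have $\eta(\delta)=O(\delta^{a/(a+1)})$ as $\delta\to0$ if and only if $\omega_n(1)=O(n^{-a})$ as $n\to\infty$.*

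*(iii) We have $\eta(\delta)=O(\delta)$ as $\delta\to0$ if and only if there is $N\ge1$ such that $\omega_N(r)\le r/2$ for all $r\in(0,1]$.*

By part (i), the summability condition of Theorem 1 is optimal for each individual mapping of a length space, unless the iterates converge to a constant uniformly on bounded sets. A mapping which withstands errors $1/(t\log t)$ also withstands errors $1/\log\log t$.

The length assumption cannot be dropped. For the identity on $[0,1]$ with the complete metric $|x-y|^{1/2}$, all $\Delta$-orbits converge exactly when $\Delta\in\ell^2$.

## 6. Proofs of Theorems 3 and 4

We repeatedly use an elementary observation.

**Lemma 4.** *Let $0\le b<r$, and let non-negative numbers $a_k$ satisfy $a_{k+1}\le(a_k-r)_++b$ for all large $k$. Then $a_k\le b$ for all large $k$.*

**Proof.** The hypothesis says that $a_{k+1}\le\max\{b,\ a_k-(r-b)\}$. ∎

**Proof of Theorem 3.** (i) Since $T$ is not uniform, (3) provides $m_0\ge1$ and $R>\epsilon>0$ such that

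$$\omega_{m,n}(R)>\epsilon\quad\text{for all } n\ge m\ge m_0. \tag{7}$$

If $\Delta$ is not summable, then for each $m$ there is $n$ with $S_{m,n}\ge R$. Hence $\beta(\Delta)\ge\epsilon$, and Theorem 2 applies. If $\Delta$ is summable and (P) holds, then (2) shows that every $\lambda\Delta$-orbit satisfies $\limsup_nd_n(x_n)\le\lambda\sum_{t>m}\Delta_t$ for all $m$. This last step is the argument of [1–3].

(ii) Consider the $(1,\epsilon)$-blocks, where $\epsilon<1/2$. For an arbitrary sequence $\{x_t\}\subset X$, put

$$a_k=d_{n_k}(T_{n_k}x_{n_k-1}),\qquad \zeta_k=\max_{t\in I_k}\rho(x_t,T_{n_k-1,t}x_{n_k-1}).$$

The point $T_{n_{k+1}}x_{n_{k+1}-1}$ lies within $\zeta_k$ of $T_{n_k,n_{k+1}}(T_{n_k}x_{n_k-1})$. Lemma 3 and non-expansiveness therefore give

$$a_{k+1}\le(a_k-1)_++\epsilon+\zeta_k,\qquad d_t(x_t)\le a_k+\zeta_k\quad(t\in I_k). \tag{8}$$

By Lemma 4,

$$\zeta_k\to0\quad\text{implies}\quad\limsup_{t\to\infty}d_t(x_t)\le2\epsilon. \tag{9}$$

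For a $\lambda\Delta$-orbit, (2) gives $\zeta_k\le\lambda\sum_{t\in I_k}\Delta_t$. As $\epsilon$ is arbitrary, (6) is sufficient.

Conversely, suppose that for some pair $(R,\epsilon)$ infinitely many block sums are at least $s>0$. Then $\Delta$ is not summable. Since $\Delta$ is null, all but finitely many of these blocks have at least two elements. For such blocks the minimality of $n_{k+1}$ gives $\omega_{n_k,n_{k+1}-1}(R)>\epsilon$. With $\lambda=R/s$ we obtain $\eta(\lambda\Delta)\ge\beta(\lambda\Delta)\ge\epsilon$.

To construct a non-summable example, choose $1=m_1<m_2<\cdots$ with $\omega_{m_j,m_{j+1}}(j)\le1/j$, and put

$$\Delta_t=\frac1{j(m_{j+1}-m_j)},\quad m_j\le t<m_{j+1}.$$

Fix $(R,\epsilon)$. By (3), for large $j$ no block contains both $m_j$ and $m_{j+1}$. Every sufficiently late block thus meets at most two of the intervals $[m_j,m_{j+1})$, and (6) holds.

(iii) The space $\ell^q$ contains non-summable error sequences, so $T$ is uniform by (i). Suppose that for some $(R,\epsilon)$ the lengths of the blocks are unbounded. Select distinct blocks of lengths $L_j\ge2^j$. Put $\Delta_t=1/L_j$ on the $j$th selected block and $\Delta_t=2^{-t}$ elsewhere. Then $\Delta\in\ell^q$ and (6) fails, which is a contradiction. Hence the lengths are bounded for each $(R,\epsilon)$, and every null sequence satisfies (6). ∎

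**Proof of Theorem 4.** (i) If $\Delta$ is non-summable and $\beta(\Delta)>0$, then the orbit given by Lemma 2 visits $p$ infinitely often without converging to $p$. It therefore diverges. In the non-uniform case, the assertion now follows from Theorem 1 and Theorem 3(i).

In the uniform case, the $(R,\epsilon)$-blocks all have the same length, so every null sequence is tolerated. Suppose that $\limsup_t\Delta_t>s>0$. By (L), there is $y$ with $0<\rho(y,p)<s$. Taking $n=m$ in the definition of $\beta$ gives $\beta(\Delta)\ge\rho(y,p)>0$, so some $\Delta$-orbit diverges.

(ii) and (iii). Assume that $\eta(\delta)\le c\delta^\gamma$ for $\delta\le\delta_0$, where $0<\gamma\le1$. Since $\beta(\delta)=\sup_n\omega_n((n+1)\delta)$, Theorem 2 gives

$$\omega_n(r)\le c\Big(\frac r{n+1}\Big)^\gamma,\quad 0<r\le1,\ n\ge1/\delta_0.$$

Hence there is $c_1$ such that

$$\omega_n(r)<r/2\quad\text{whenever } 0<r\le1\text{ and } n\ge c_1r^{-(1-\gamma)/\gamma}.$$

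For $\gamma=1$ this is the condition in (iii). For $\gamma=a/(a+1)$, apply it successively with $r=1,1/2,\dots,2^{1-j}$ and add the numbers of steps. This gives $\omega_n(1)\le2^{-j}$ for $n\ge c_22^{j/a}$, with $c_2$ independent of $j$. Thus $\omega_n(1)=O(n^{-a})$.

For the converses, (2) and Lemma 3 show that every $\Delta$-orbit satisfies

$$\rho(x_{t+N},p)\le(\rho(x_t,p)-r)_++\omega_N(r)+S_{t+1,t+N}. \tag{10}$$

Applying Lemma 4 on each residue class modulo $N$, we find that $\eta(\delta)\le\omega_N(r)+N\delta$ whenever the right-hand side is less than $r$. For (ii), take $r=1$ and $N=\lceil\delta^{-1/(a+1)}\rceil$. For (iii), take $r=4N\delta$. ∎

## 7. A Weak Convergence Criterion

Let $X$ be a non-empty convex subset of a normed space $E$, and let $F_t=\{p_t\}$. For $f\in E^*$, denote by $\beta_f$ the quantity $\beta_\phi$ corresponding to $\phi_n(x)=|f(x-p_n)|$. Neither $X$ nor the inexact orbits are assumed to be bounded.

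**Theorem 5.**

*(i) Let $\Delta$ be non-summable. Then $x_t-p_t\to0$ weakly for every $\lambda>0$ and every $\lambda\Delta$-orbit if and only if $\beta_f(\lambda\Delta)=0$ for all $\lambda>0$ and $f\in E^*$.*

*(ii) Let $T_t=A$ and $p_t=p=Ap$ for all $t$. The following statements are equivalent:*

- *(a) for some non-summable $\Delta$, every $\Delta$-orbit converges weakly;*
- *(b) for every null $\Delta$, every $\Delta$-orbit converges weakly to $p$;*
- *(c) for each $f\in E^*$ we have $f(A^nx-p)\to0$ uniformly on bounded subsets of $X$, and $\omega_N(r)<r$ for some $N\ge1$ and $r>0$.*

## 8. Proof of Theorem 5

First observe that

$$\beta_f(\Delta)=0\text{ for all } f\in E^*\quad\text{implies}\quad\beta(\Delta)<\infty. \tag{11}$$

Indeed, if $\beta(\Delta)=\infty$, then there are $n_j\ge m_j\to\infty$ and $y_j\in X$ with $\|y_j-p_{m_j}\|<S_{m_j,n_j}$ such that the vectors $T_{m_j,n_j}y_j-p_{n_j}$ are unbounded. By hypothesis these vectors tend weakly to zero, contrary to the uniform boundedness principle.

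(i) Necessity follows from Lemma 2. For sufficiency, let $\{x_t\}$ be a $\lambda\Delta$-orbit. By (11), $\beta(2\lambda\Delta)<\infty$. Theorem 2 then provides $R$ with $\|x_t-p_t\|<R$ for all $t$.

Fix $s>0$. For large $n$, let $m=m(n)\le n$ be the largest integer with $S_{m,n}\ge s$. Then $m(n)\to\infty$ and $\|x_m-p_m\|<(R/s)S_{m,n}$. Moreover, $\|x_n-T_{m,n}x_m\|\le\lambda s$ by (2). Consequently,

$$\limsup_{n\to\infty}|f(x_n-p_n)|\le\beta_f((R/s)\Delta)+\lambda s\|f\|=\lambda s\|f\|.$$

Now let $s\to0$.

(ii) Clearly (b) implies (a). Assume (a) and fix $f\in E^*$. The orbit supplied by Lemma 2 visits $p$ infinitely often, so its weak limit is $p$. Hence $\beta_f(\Delta)=0$. Since $S_{m,n}\to\infty$ for each $m$, the first assertion of (c) follows. By (11), there is $m$ for which the numbers $\omega_{n-m}(S_{m,n})$, $n\ge m$, are bounded. Taking $n$ large gives the second assertion.

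Assume (c), and let $\{x_t\}$ be a $\Delta$-orbit with $\Delta$ null. By (10) and Lemma 4, this orbit is bounded. Given $f\in E^*$ and $\epsilon>0$, choose $n$ such that $|f(A^nx_t-p)|\le\epsilon$ for all $t$. By (2), $\|x_{t+n}-A^nx_t\|\to0$. Thus $\limsup_t|f(x_t-p)|\le\epsilon$, which proves (b). ∎

## 9. A Criterion for Unbiased Errors

Let $X=H\ne\{0\}$ be a separable real Hilbert space, let $F_t=\{p_t\}$, and let $g$ denote a standard normal random variable. An *unbiased $\Delta$-orbit* is a random sequence $\{x_t\}$, adapted to some filtration $\{\mathcal F_t\}$ and with non-random $x_0$, whose errors $\xi_t=x_t-T_tx_{t-1}$ satisfy

$$\mathbf E(\xi_t\mid\mathcal F_{t-1})=0,\qquad \mathbf E(\|\xi_t\|^j\mid\mathcal F_{t-1})\le\Delta_t^j\,\mathbf E|g|^j,\quad j=2,3,\dots \tag{12}$$

The moment condition holds, for example, if $\|\xi_t\|\le\Delta_t$.

We say that $T$ *tolerates unbiased errors of order $\Delta$* in probability, or almost surely, if $\|x_t-p_t\|\to0$ in that sense for every $\lambda>0$ and every unbiased $\lambda\Delta$-orbit.

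**Theorem 6.** *Assume (P).*

*(i) If $T$ is not uniform, then each of the two kinds of tolerance is equivalent to $\sum_t\Delta_t^2<\infty$.*

*(ii) Let $T$ be uniform, and for the $(R,\epsilon)$-blocks put $V_k=\sum_{t\in I_k}\Delta_t^2$. Tolerance in probability holds if and only if $V_k\to0$ for all $R>\epsilon>0$. Almost sure tolerance holds if and only if*

$$\sum_{k=0}^\infty\exp(-c/V_k)<\infty\quad\text{for all } c>0\text{ and all } R>\epsilon>0. \tag{13}$$

*In particular, for null $\Delta$, the product tolerates unbiased errors of order $\Delta$ in probability if and only if it tolerates $\{\Delta_t^2\}$ in the sense of Section 5.*

For $T_tx=(1-1/t)x$ and $R=2\epsilon$, the blocks are dyadic and $x_n$ is the arithmetic mean of $\xi_1,2\xi_2,\dots,n\xi_n$. Condition (13) then takes the form of Prokhorov's criterion for the strong law of large numbers [14]. The sufficiency of square summability in (i) is a standard supermartingale phenomenon, as in [15].

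## 10. Proof of Theorem 6

The following estimate adapts an argument of Pinelis [16].

**Lemma 5.** *Let $\{x_t\}$ be an unbiased $\Delta$-orbit. Let $1\le m\le n\le\infty$ and $V=\sum_{t=m}^n\Delta_t^2<\infty$. Then, for $a>0$,*

$$\mathbf P\Big(\sup_{m\le t\le n}\|x_t-T_{m-1,t}x_{m-1}\|>a\ \Big|\ \mathcal F_{m-1}\Big)\le2\exp\Big(-\frac{a^2}{4V}\Big).$$

**Proof.** For $v,\xi\in H$, put $u(s)=\|v+s\xi\|$ and $h=\cosh u$. The function $h$ is smooth, and for $s\ge0$,

$$h''=(u')^2\cosh u+\big(\|\xi\|^2-(u')^2\big)\frac{\sinh u}u\le\|\xi\|^2h\le\|\xi\|^2e^{s\|\xi\|}h(0).$$

At zeros of $u$ the bound holds by continuity. Taylor's formula gives

$$h(1)\le h'(0)+h(0)\big(e^{\|\xi\|}-\|\xi\|\big),$$

and $h'(0)$ is linear in $\xi$. Also, since $e^w-w\le2\cosh w-1$,

$$\mathbf E\big(e^{c|g|}-c|g|\big)\le2e^{c^2/2}-1\le e^{c^2},\quad c>0.$$

Expanding the exponential and using (12), we conclude that for $\theta>0$ and $\mathcal F_{t-1}$-measurable $v$,

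$$\mathbf E\big(\cosh(\theta\|v+\xi_t\|)\mid\mathcal F_{t-1}\big)\le e^{\theta^2\Delta_t^2}\cosh(\theta\|v\|).$$

Put $z_t=T_{m-1,t}x_{m-1}$ and take $v=T_tx_{t-1}-z_t$, so that $\|v\|\le\|x_{t-1}-z_{t-1}\|$. It follows that

$$\cosh(\theta\|x_t-z_t\|)\exp\Big(-\theta^2\sum_{i=m}^t\Delta_i^2\Big),\quad t\ge m-1,$$

is a non-negative supermartingale starting at $1$. The maximal inequality bounds the required probability by $2e^{\theta^2V-\theta a}$. Take $\theta=a/(2V)$. ∎

*Sufficiency.* The conditions of the theorem are unchanged when $\Delta$ is multiplied by a constant, so we may take $\lambda=1$. Suppose that $\sum_t\Delta_t^2<\infty$. Apply Lemma 5 with $n=\infty$, use (P), and let $m\to\infty$. This gives $\|x_t-p_t\|\to0$ almost surely.

Now let $T$ be uniform, and use the notation of (8) for the $(1,\epsilon)$-blocks, where $\epsilon<1/2$. Under (13), Lemma 5 and the Borel–Cantelli lemma give $\zeta_k\to0$ almost surely. Almost sure convergence follows from (9).

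Suppose only that $V_k\to0$. By Lemma 5,

$$\mathbf E(e^{\zeta_k}-1\mid\mathcal F_{n_k-1})\le\gamma_k:=2\int_0^\infty e^{a-a^2/(4V_k)}\,da\to0.$$

The variable $w_k=\exp((a_k-1)_+)-1$ is $\mathcal F_{n_k-1}$-measurable, and $w_0$ is non-random. By (8),

$$w_{k+1}\le\big((w_k+1)e^{\zeta_k-1/2}-1\big)_+\le w_ke^{\zeta_k-1/2}+e^{\zeta_k}-1.$$

Hence $\mathbf Ew_{k+1}\le e^{-1/2}(1+\gamma_k)\mathbf Ew_k+\gamma_k$, and so $\mathbf Ew_k\to0$. For $t\in I_{k+1}$, (8) gives

$$\|x_t-p_t\|\le\epsilon+w_k+\zeta_k+\zeta_{k+1}.$$

Since $\epsilon$ is arbitrary, convergence in probability follows.

*Necessity.* We need a random version of Lemma 1. The construction is in the spirit of coupling by reflection [17]. Fix $\lambda>0$ and $R>\epsilon>0$. Consider an interval $J=\{m,\dots,n\}$, $m\ge1$, with $\omega_{m,n}(R)>\epsilon$. Choose $y$ such that

$$\|y-p_m\|<R,\qquad\|y_n-p_n\|>\epsilon,\qquad\text{where } y_t=T_{m,t}y.$$

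Take a Brownian motion, independent of the past, which starts at $2R$ and is stopped on reaching $0$. For $m-1\le t\le n$, let $Q_t$ be its value at time $\lambda^2\sum_{i=m}^t\Delta_i^2$. On the event $G=\{\|x_{m-1}-p_{m-1}\|\le R\}$, define

$$x_t=y_t+\frac{Q_t}{Q_{t-1}}(T_tx_{t-1}-y_t),\quad t\in J,$$

with $0/0=0$. Outside $G$, make no errors on $J$.

On $G$ we have $\|T_mx_{m-1}-y_m\|\le2R=Q_{m-1}$. By induction,

$$\|T_tx_{t-1}-y_t\|\le Q_{t-1},\qquad\|x_t-y_t\|\le Q_t,\quad t\in J.$$

Thus $\xi_t=(Q_t-Q_{t-1})v_t$, where $v_t$ is determined by the past and $\|v_t\|\le1$. Given the past, $Q_t-Q_{t-1}$ is a Brownian motion evaluated at a stopping time not exceeding $\lambda^2\Delta_t^2$. By optional stopping, (12) holds with $\lambda\Delta$ in place of $\Delta$.

On $G\cap\{Q_n=0\}$ we have $x_n=y_n$, and hence $\|x_n-p_n\|>\epsilon$. The event $\{Q_n=0\}$ is independent of $G$. By the reflection principle, its probability is

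$$\pi(J)=\mathbf P\Big(|g|\ge\frac{2R}{\lambda\sqrt{V(J)}}\Big),\qquad V(J)=\sum_{t\in J}\Delta_t^2.$$

Perform this construction on successive disjoint intervals $J_k$ of this kind, with independent Brownian motions and no errors elsewhere. The result is an unbiased $\lambda\Delta$-orbit.

If $\|x_t-p_t\|\to0$ in probability, then $\mathbf P(G_k)\to1$. Therefore $\pi(J_k)\to0$, that is, $V(J_k)\to0$.

If the convergence is almost sure, then almost surely $G_k$ occurs for all large $k$, and only finitely many of the independent events $\{Q_n=0\}$ occur. The second Borel–Cantelli lemma gives $\sum_k\pi(J_k)<\infty$. Since $\inf_{a\ge0}e^{a^2}\mathbf P(|g|\ge a)>0$, we obtain

$$\sum_k\exp\Big(-\frac{4R^2}{\lambda^2V(J_k)}\Big)<\infty.$$

For a uniform product, take $J_k=I_k$. The inequality $\omega_{n_k,n_{k+1}-1}(R)>\epsilon$ holds by minimality, or because $\omega_{m,m}(R)=R$ when the block has one element. As $\lambda$ is arbitrary, both conditions in (ii) are necessary.

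If $T$ is not uniform and $\sum_t\Delta_t^2=\infty$, then (7) allows us to choose intervals with $V(J_k)\ge1$. Tolerance then fails even in probability. The last assertion of the theorem follows by comparison with Theorem 3. ∎

## 11. Two Applications

Let $C_1,\dots,C_l$ be closed convex subsets of a Hilbert space whose intersection $C$ is non-empty and bounded. In the dynamic string-averaging method [18], each $T_t$ is a convex combination of products of at most $q$ metric projections onto these sets. At every step, each projection occurs in a product of weight at least $w$. Here $q$ and $w>0$ do not depend on $t$. Cyclic projections are a special case.

The family $\{C_i\}$ is *boundedly regular* [19] if $\max_i\rho(y_j,C_i)\to0$ implies $\rho(y_j,C)\to0$ for every bounded sequence $\{y_j\}$. The positive half of the next statement is of a known type (compare [8]). The negative half shows that bounded regularity is exactly what is needed to go beyond summability.

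**Corollary 1.** *If the family is boundedly regular, then $\rho(x_t,C)\to0$ for every inexact orbit whose errors tend to zero. Otherwise there is $\epsilon>0$ such that, for every non-summable $\Delta$, some $\Delta$-orbit satisfies $\limsup_t\rho(x_t,C)\ge\epsilon$.*

**Proof.** Take $F_t=C$. Each projection decreases the squared distance to any point of $C$ by at least the squared length of its step. A product which starts at $x$ and visits $C_i$ travels at least $\rho(x,C_i)$. The Cauchy–Schwarz inequality and convexity give

$$\rho(T_tx,C)^2\le\rho(x,C)^2-\frac wq\max_i\rho(x,C_i)^2.$$

Under bounded regularity, the subtracted term is bounded away from zero on the set $\{x:\epsilon<\rho(x,C)<R\}$. Hence $T$ is uniform and its $(R,\epsilon)$-blocks have bounded lengths. Theorem 3(ii) applies.

Otherwise there is a bounded sequence $\{y_j\}$ with $\inf_j\rho(y_j,C)>0$ and $\max_i\rho(y_j,C_i)\to0$. Since $\|T_{0,n}y_j-y_j\|\le nq\max_i\rho(y_j,C_i)$, the product is not uniform. Apply Theorem 3(i) and Lemma 2. ∎

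Next, let $M$ be a maximal monotone operator in a Hilbert space with a zero $p$, and let $T_t=A=(I+M)^{-1}$. Rockafellar [20] proved the weak convergence of this proximal point method under summable errors. We identify the operators for which his condition can be weakened.

**Corollary 2.** *There is a non-summable $\Delta$ for which all $\Delta$-orbits converge weakly if and only if $p$ is the only zero of $M$ and $0$ is an interior point of the range of $M$. In that case every inexact orbit whose errors tend to zero converges weakly to $p$.*

**Proof.** By the Rockafellar–Veselý theorem [21, Chapter 21], a maximal monotone operator is locally bounded at a point of its domain if and only if that point is interior to the domain. The range condition therefore means that $M^{-1}$ is locally bounded at $0$. We compare the stated conditions with condition (c) of Theorem 5.

Assume (c). Then $p$ is the only fixed point of $A$, and so the only zero of $M$. Suppose that $v_j\in M(y_j)$, $v_j\to0$ and $\|y_j\|\to\infty$. Since $y_j=A(y_j+v_j)$, we have $\|A^Ny_j-y_j\|\le N\|v_j\|\to0$. Lemma 3 then gives $\omega_N(r)\ge r$ for all $N$ and $r$, contrary to (c).

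Conversely, assume the stated conditions. The vector $A^{n-1}x-A^nx$ belongs to $M(A^nx)$. Since $A$ is firmly non-expansive, the norms of these vectors are non-increasing and their squares sum to at most $\|x-p\|^2$. Hence

$$\|A^{n-1}x-A^nx\|\le\|x-p\|/\sqrt n.$$

Local boundedness of $M^{-1}$ now provides $b>0$ such that $\omega_N(b+1)\le b$ for large $N$. If $\{y_j\}$ is bounded and $n_j\to\infty$, then every weak cluster point of the bounded sequence $\{A^{n_j}y_j\}$ is a zero of $M$, by the sequential weak–strong closedness of its graph. It therefore equals $p$, and (c) follows. ∎

## 12. Conclusions

For non-expansive self-mappings of a length space, the worst asymptotic effect of non-summable errors is governed by the exact orbits through the sharp estimate (4). Under (P), summability is necessary precisely for the products which are not uniform. For uniform products, a null error sequence is tolerated precisely when the errors accumulated during one block tend to zero. For unbiased sub-Gaussian errors in a separable Hilbert space, the same blocks decide convergence, with variances in place of error sizes.

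All the criteria concern the worst case within the prescribed error bounds, and the target sets $F_t$ are bounded. The proofs of Theorems 2 and 3 are unchanged if $T_t$ maps one length space $X_{t-1}$ into another, $X_t$. They therefore apply locally to the non-self mappings $K\to E$ of [3] in a normed space. If the balls of a fixed radius around an exact orbit lie in $K$, one takes these balls as the spaces $X_t$ and considers the inexact orbits which remain in them.
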